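\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\title{\bf Monotone Statistics That Are Additive along Test Gambles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu, Pomatto, Strack and Tamuz showed that a statistic of bounded random variables that is monotone in stochastic dominance and additive for all independent sums is a mixture of normalized cumulant generating functions. We derive the same representation from a small part of the additivity axiom. It is enough to assume additivity when one summand is a positive multiple of one of two fixed gambles, provided that the means of these gambles divide their ranges in different proportions. A family of gambles that is closed under positive scaling forces the representation if and only if it contains such a pair. For gambles with finitely many values the stakes can be confined to any interval $(0,\tau)$. Thus small bets, of both signs, on a single biased coin suffice, while bets on a fair coin do not. We also give sharp criteria for continuous statistics, when the family is closed under changes of sign, and for preferences over gambles.
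\end{abstract}

\section{Introduction}

Which background risks must a decision maker be able to ignore before we can conclude that she ignores all of them? For an expected utility maximizer the answer is classical. If sure changes in wealth do not affect her choices then her absolute risk aversion is constant, and no independent risk affects them either \citep{pratt}. Outside expected utility this fails: the median commutes with sure changes in wealth, but it is not additive for independent sums.

\citet{mpst}, henceforth MPST, describe the statistics of bounded random variables that are monotone in first-order stochastic dominance and satisfy
\begin{equation}\label{eq:add}
\Phi(X+Z)=\Phi(X)+\Phi(Z)
\end{equation}
for \emph{all} independent $X$ and $Z$. By their main theorem these are the mixtures
\begin{equation}\label{eq:rep}
\Phi_\mu(X)=\int K_a(X)\dd\mu(a),\qquad K_a(X)=\frac1a\log\E[\ee^{aX}],
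\end{equation}
where $\mu$ is a probability measure on the extended real line. We show that the same conclusion holds when \eqref{eq:add} is assumed for very few background risks $Z$.

For a bounded non-constant gamble $Y$, let
\[
\rho(Y)=\frac{\E[Y]-\min[Y]}{\max[Y]-\min[Y]}
\]
be the position of its mean within its range. Fix a family $\Y$ of bounded gambles, and assume \eqref{eq:add} only for $Z=tY$, with $Y\in\Y$ and $t>0$. Our main result is that this forces every monotone statistic to have the form \eqref{eq:rep} if and only if $\rho$ takes at least two values on $\Y$ (Theorem~\ref{thm:main}). Two gambles can therefore do the work of the entire axiom, and whether they do is decided by one number attached to each. If the gambles take finitely many values, the stake $t$ can be restricted to an arbitrarily short interval $(0,\tau)$.

For example, fix a coin that lands heads with probability $0.51$, and consider the bets that gain or lose less than a cent on heads and pay nothing on tails. A monotone statistic that is additive whenever one summand is such a bet is additive for all independent sums. For a fair coin this is false, even with unlimited stakes.

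The result does not come from building an arbitrary risk out of the given ones. A gamble that is uniform on $\{0,1,3\}$, for instance, is not a sum of two independent non-constant gambles at all. The main technical step is instead a statement about stochastic dominance (Theorem~\ref{thm:noise}). If two bounded gambles are strictly ranked by every $K_a$, including $a=\pm\infty$, then they become ranked by stochastic dominance after adding \emph{any} sum of small enough independent shocks with large enough total variance.

\medskip

We then vary the assumptions. For continuous statistics, a family that is closed under changes of sign forces the representation exactly when it contains an asymmetric gamble (Theorem~\ref{thm:cont}). In MPST's model of time lotteries, stationarity is needed only for sure delays and for short all-or-nothing delays with two different probabilities (Proposition~\ref{prop:time}). If the risks $tY$ are only assumed to leave the \emph{ranking} of gambles unchanged, then three gambles are needed, and the exact condition is that the vectors $(\min[Y],\E[Y],\max[Y])$ span $\R^3$ (Theorem~\ref{thm:ordinal}). Under monotonicity in second-order stochastic dominance, the positive multiples of any one non-constant gamble are enough (Proposition~\ref{prop:sosd}). Finally, among statistics that commute with constants, we describe all solutions in the cases where the representation is not forced (Proposition~\ref{prop:general}).

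\subsection{Related Literature}

The closest work is Theorem 1 of MPST, which is the case of our Theorem~\ref{thm:main} in which $\Y$ contains every bounded gamble. Earlier, \citet{gklt} obtained mixtures of the $K_a$ under a stronger monotonicity axiom. Other work changes the domain or the order. \citet{fmt} study heavy-tailed distributions, \citet{whitmeyerA} treats random vectors, and \citet{whitmeyerB} treats the convex order. These papers keep additivity for all independent pairs in the domain. We keep the domain and the order of MPST and weaken additivity. We are not aware of an earlier criterion for when this can be done.

We take from MPST the plan of first proving monotonicity in the function $a\mapsto K_a(X)$ by adding noise, and then applying the Hahn--Banach and Riesz theorems. Their Theorem 6 uses a truncated Gaussian as noise, and our proof of Theorem~\ref{thm:noise} follows its division into a central region and two tails. Related existence results are due to \citet{an} and \citet{fritz}, and, for unbounded noise, to \citet{pst} and \citet{mpstB}. These results do not let us assemble the noise from prescribed bounded gambles, which is what our hypothesis requires. For integer-valued gambles and binomial noise, a statement of this kind follows from the theorem of \citet{polya} on positive polynomials.

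Two further tools are classical. Combining exponential tilting with a normal approximation is standard in large deviations \citep{br}, and the use of Fourier transforms to study the span of the dilations of a function goes back to \citet{wiener}.

\medskip

We state the main result in \S\ref{sec:main}, and apply it to time lotteries in \S\ref{sec:time} and to monetary gambles in \S\ref{sec:gambles}. An outline of its proof is given in \S\ref{sec:overview}, and the appendix supplies the details.

\section{Additivity along Test Gambles}\label{sec:main}

Let $L^\infty$ be the set of bounded random variables, or \emph{gambles}, on a nonatomic probability space. Following MPST, a \emph{statistic} is a map $\Phi\colon L^\infty\to\R$ that depends only on the distribution of its argument and satisfies $\Phi(c)=c$ for constants $c$. It is \emph{monotone} if $\Phi(X)\ge\Phi(X')$ whenever $X\ge_1X'$, that is, whenever $\Prob[X>x]\ge\Prob[X'>x]$ for all $x$. Since only distributions matter, we adopt the convention that \emph{the terms of a sum of gambles are always independent}. A statistic is \emph{additive} if \eqref{eq:add} holds for all $X,Z\in L^\infty$.

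Let $\Rb=[-\infty,\infty]$. Define $K_a$ by \eqref{eq:rep} for finite $a\neq0$, and let $K_{-\infty}$, $K_0$ and $K_\infty$ be the essential minimum, the mean and the essential maximum. For each Borel probability measure $\mu$ on $\Rb$, the map $\Phi_\mu$ in \eqref{eq:rep} is a monotone additive statistic.

\begin{definition*}
A \emph{test} is a pair $(\Y,\tau)$, where $\Y\subseteq L^\infty$ contains a non-constant gamble and $\tau\in(0,\infty]$, such that either $\tau=\infty$ or each $Y\in\Y$ takes finitely many values. Its \emph{test gambles} are the gambles $tY$ with $Y\in\Y$ and $0<t<\tau$. A statistic $\Phi$ is \emph{additive along the test} if
\[
\Phi(X+tY)=\Phi(X)+\Phi(tY)
\]
for every $X\in L^\infty$ and every test gamble $tY$.
\end{definition*}

We do not assume that $\Phi(X+c)=\Phi(X)+c$, nor any form of continuity.

\begin{theorem}\label{thm:main}
For every test $(\Y,\tau)$ the following are equivalent.
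\begin{enumerate}
\item[(i)] There are non-constant $Y,Y'\in\Y$ with $\rho(Y)\ne\rho(Y')$.
\item[(ii)] Every monotone statistic that is additive along the test equals $\Phi_\mu$ for some Borel probability measure $\mu$ on $\Rb$.
\end{enumerate}
When these hold, $\mu$ is uniquely determined by the values of the statistic on the test gambles.
\end{theorem}

Let $B_p$ equal $1$ with probability $p$ and $0$ otherwise. Since $\rho(B_p)=p$ and $\rho(-B_p)=1-p$, the choice $\Y=\{B_p,-B_p\}$ gives the following.

\begin{corollary}
Fix $\tau>0$ and $p\in(0,1)$ with $p\ne1/2$. A monotone statistic $\Phi$ has the form $\Phi_\mu$ if and only if $\Phi(X+tB_p)=\Phi(X)+\Phi(tB_p)$ for all $X\in L^\infty$ and $|t|<\tau$. This is false for $p=1/2$, even when $\tau=\infty$.
\end{corollary}

The necessity of (i) is easy to see. Suppose that $\rho(Y)=r$ for all non-constant $Y\in\Y$, and consider
\begin{equation}\label{eq:counter}
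\Phi(X)=\min\big\{\E[X],\ (1-r)\min[X]+r\max[X]\big\}.
\end{equation}
The two expressions in braces are monotone additive statistics that agree on every test gamble. Hence $\Phi$ is a monotone statistic that is additive along the test. But for $0<p<r<q<1$ we have
\[
\Phi(B_p+B_q)=\min\{p+q,2r\}>p+r=\Phi(B_p)+\Phi(B_q).
\]
Theorem~\ref{thm:main} says that a test which rules out the examples \eqref{eq:counter} rules out every non-additive monotone statistic.

These examples are sensitive to outcomes of tiny probability, so it is natural to ask what happens when such sensitivity is excluded. Call $\Phi$ \emph{continuous} if $\Phi(X_n)\to\Phi(X)$ whenever the $X_n$ are uniformly bounded and converge to $X$ in distribution. Call $Y$ \emph{symmetric} if $Y-\E[Y]$ and $\E[Y]-Y$ have the same distribution.

\begin{theorem}\label{thm:cont}
For every test $(\Y,\tau)$ with $\Y=-\Y$ the following are equivalent.
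\begin{enumerate}
\item[(i)] Some $Y\in\Y$ is not symmetric.
\item[(ii)] Every continuous monotone statistic that is additive along the test equals $\Phi_\mu$ for some Borel probability measure $\mu$ on $\R$.
\end{enumerate}
\end{theorem}

In both theorems infinitely many background risks are needed. Given any finite list $Z_1,\dots,Z_k$, linear algebra provides distinct probability measures $\mu,\nu$ on $\{1,\dots,k+2\}$ with $\Phi_\mu(Z_j)=\Phi_\nu(Z_j)$ for all $j$. Then $\Phi_\nu+\tanh(\Phi_\mu-\Phi_\nu)$ is a continuous monotone statistic that satisfies \eqref{eq:add} for each $Z=Z_j$. Its second term is bounded, and is not identically zero by the uniqueness in Theorem~\ref{thm:main}. It is therefore not additive.

\section{Stationary Time Preferences}\label{sec:time}

A time lottery $(x,T)$ pays a reward $x>0$ at a bounded random time $T\ge0$. We consider complete and transitive preferences $\succeq$ over time lotteries that satisfy the basic axioms of MPST:
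\begin{enumerate}
\item[(a)] $(x,T)\succ(y,T)$ if $x>y$;
\item[(b)] $(x,t)\succ(x,s)$ for sure times $t<s$, and $(x,T)\succeq(x,S)$ if $S\ge_1T$;
\item[(c)] for each $(y,S)$, the pairs $(x,t)$ with sure $t$ that are weakly better than $(y,S)$ form a closed subset of $(0,\infty)\times[0,\infty)$, as do those that are weakly worse.
\end{enumerate}
The preference is \emph{stationary for a delay} $D\ge0$ if $(x,T)\succeq(y,S)$ implies $(x,T+D)\succeq(y,S+D)$. MPST derive the representation below from stationarity for every bounded independent delay. Far fewer delays are needed.

\begin{proposition}\label{prop:time}
Fix $\tau>0$ and distinct $p,q\in(0,1)$. Suppose that $\succeq$ satisfies (a)--(c), and is stationary for all sure delays and for the delays $tB_p$ and $tB_q$ with $0<t<\tau$. Then it is represented by $u(x)\ee^{-r\Phi_\mu(T)}$, for some $r>0$, some positive, continuous and increasing $u$, and some probability measure $\mu$ on $\Rb$. In particular, it is stationary for every bounded independent delay.
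\end{proposition}

\section{Preferences over Gambles}\label{sec:gambles}

\subsection{Invariance to Background Risk}

Call a preference $\succeq$ on $L^\infty$ \emph{regular} if it is represented by a monotone statistic, which is then its certainty equivalent. It is \emph{invariant to a test} if
\[
X\succeq X'\iff X+tY\succeq X'+tY
\]
for all $X,X'$ and all test gambles $tY$. This is weaker than additivity of the certainty equivalent along the test, and one more gamble is required.

\begin{theorem}\label{thm:ordinal}
For every test $(\Y,\tau)$ the following are equivalent.
\begin{enumerate}
\item[(i)] The vectors $(\min[Y],\E[Y],\max[Y])$, $Y\in\Y$, span $\R^3$.
\item[(ii)] Every regular preference that is invariant to the test is represented by some $\Phi_\mu$.
\end{enumerate}
\end{theorem}

For example, (i) holds for $\Y=\{1,B_p,-B_p\}$ when $0<p<1$ and $p\neq1/2$. A regular preference that is unaffected by small sure gains and by small bets of both signs on one biased coin is thus unaffected by any bounded independent risk.

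\subsection{Risk Aversion}

Write $X\ge_2X'$ if $\E[u(X)]\ge\E[u(X')]$ for all increasing concave $u$. For statistics that respect this order, every test is enough, including a fair coin.

\begin{proposition}\label{prop:sosd}
Fix any test. A statistic is monotone with respect to $\ge_2$ and additive along the test if and only if it equals $\Phi_\mu$ for a probability measure $\mu$ on $[-\infty,0]$.
\end{proposition}

\subsection{Tests That Do Not Force Additivity}

Even when condition (i) of Theorem~\ref{thm:main} fails, a great deal of structure remains. Say that $\Phi$ \emph{commutes with constants} if $\Phi(X+c)=\Phi(X)+c$ for all $X$ and $c$.

\begin{proposition}\label{prop:general}
Fix any test, and let $\Phi$ be a statistic that commutes with constants. Then $\Phi$ is monotone and additive along the test if and only if
\begin{equation}\label{eq:supinf}
\Phi(X)=\sup_{j}\ \inf_{\mu\in\M}\ \big\{\Phi_\mu(X)+c_j(\mu)\big\},
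\end{equation}
where $\M$ is a nonempty set of probability measures on $\Rb$ whose statistics $\Phi_\mu$ agree on every test gamble, and $(c_j)$ is a family of real functions on $\M$.
\end{proposition}

Sup--inf formulas are a familiar way of writing monotone functionals that commute with constants \citep[see, e.g.,][]{cfil}. The content of \eqref{eq:supinf} is that the building blocks can be taken to be the statistics $\Phi_\mu$, with common values on the test gambles.

\section{Overview of the Proof of Theorem~\ref{thm:main}}\label{sec:overview}

Write $K_X$ for the function $a\mapsto K_a(X)$ on $\Rb$. Given a test, let $\Z$ be the set of finite sums of test gambles, including the empty sum $0$. If $\Phi$ is additive along the test then, by induction, \eqref{eq:add} holds for all $Z\in\Z$. These are the only risks that we know how to cancel. The next result shows that they are enough.

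\begin{theorem}\label{thm:noise}
Let $X,X'\in L^\infty$ satisfy $K_X>K_{X'}$ on $\Rb$. There are $\eta>0$ and $V>0$ with the following property. If $Z=Z_1+\dots+Z_n$ has independent terms with $\max[Z_j]-\min[Z_j]\le\eta$, and $\mathrm{Var}[Z]\ge V$, then $X+Z\ge_1X'+Z$.
\end{theorem}

The central limit theorem alone does not give this, since dominance must hold up to the endpoints of the support of $Z$. To compare the two sums at a threshold $z$, we tilt the distribution of $Z$ so that its mean is close to $z$. For moderate tilts, $Z$ is close to a wide Gaussian, and the comparison reduces to $K_a(X)>K_a(X')$. For extreme tilts, the variance of $Z$ may collapse. There we use a concentration estimate that holds whatever the variance is.

\begin{lemma}\label{lem:mono}
Let $\Phi$ be a monotone statistic that is additive along a test or, more generally, represents a preference that is invariant to a test. If $K_X>K_{X'}$ on $\Rb$, then $\Phi(X)\ge\Phi(X')$.
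\end{lemma}

\begin{proof}
Take $\eta$ and $V$ from Theorem~\ref{thm:noise}, and a non-constant test gamble whose range has length at most $\eta$. A sum $Z$ of sufficiently many copies of it has variance at least $V$, and so $\Phi(X+Z)\ge\Phi(X'+Z)$. Now cancel the terms of $Z$ one at a time.
\end{proof}

Two steps remain. Call a probability measure $\mu$ \emph{calibrated} to $\Phi$ if $\Phi_\mu$ agrees with $\Phi$ on all test gambles. We first show that for each $X$ there is a calibrated $\mu$, possibly depending on $X$, with $\Phi(X)=\Phi_\mu(X)$. Additivity only controls integer combinations of the functions $K_{tY}$, and we reach real combinations by differentiating in the stake.

We then show that under (i) there is only one calibrated measure. In the variables $\log|a|$ and $\log t$, calibration is a convolution equation for the restrictions of $\mu$ to the two half-lines. Two gambles give two such equations. After a Fourier transform, their determinant at frequency zero is a nonzero multiple of $\rho(Y)-\rho(Y')$, and analyticity takes care of the other frequencies.

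\appendix
\begin{center}{\Large\bf Appendix}\end{center}

We use the following standard facts. The function $K_X$ is continuous and non-decreasing on $\Rb$, is smooth on $\R$, and determines the distribution of $X$. Moreover $K_{X+Z}=K_X+K_Z$, and $K_{tX}(a)=tK_X(ta)$ for $t\ne0$. For a compact interval $I\subseteq\Rb$, we write $\C(I)$ for the continuous real functions on $I$ with the supremum norm.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of Theorem~\ref{thm:noise}}

\paragraph{The two gambles.}
After shifting $X$ and $X'$ by a common constant, we have $\min[X']=-N$ and $\max[X]=N$ for some $N>0$. The function
\[
\psi(x)=\Prob[X>x]-\Prob[X'>x]
\]
vanishes outside $[-N,N]$, satisfies $|\psi|\le1$, and has total variation at most $2$. We must show that $\E[\psi(z-Z)]\ge0$ for every $z\in\R$.

By the hypothesis at $a=\pm\infty$, there is $\eps>0$ with $\max[X']<N-4\eps$ and $\min[X]>-N+4\eps$. Put $b=N-2\eps\in(0,N)$, and let $\delta>0$ be the smaller of $\Prob[X>N-\eps]$ and $\Prob[X'\le-N+\eps]$. Then
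\begin{equation}\label{eq:ends}
\begin{aligned}
\psi(x)&\ge0 &&\text{if } x\ge N-4\eps \text{ or } x\le-N+4\eps,\\
\psi(x)&\ge\delta &&\text{if } |x-b|\le\eps \text{ or } |x+b|\le\eps.
\end{aligned}
\end{equation}
For $a\in\R$ let $f_a(x)=\psi(x)\ee^{ax}$ and $J(a)=\int f_a(x)\dd x$. Integration by parts gives $J(a)=(\E[\ee^{aX}]-\E[\ee^{aX'}])/a$ for $a\ne0$, and $J(0)=\E[X]-\E[X']$. Hence $J$ is continuous and strictly positive on $\R$.

\paragraph{Sums of small terms.}
Let $U=\sum_jU_j$ be a finite sum of independent mean-zero terms with $|U_j|\le\eta$. Let $v^2>0$ be its variance, and let $\Gamma$ be a centered Gaussian with the same variance. The Berry--Esseen theorem \citep{esseen} states that the distribution functions of $U$ and $\Gamma$ differ by at most $C\sum_j\E|U_j|^3/v^3$, where $C$ is an absolute constant. Here this is at most $C\eta/v$. It follows that for every $f$ with finite total variation $\mathrm{TV}(f)$,
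\begin{equation}\label{eq:BE}
\big|\E[f(U)]-\E[f(\Gamma)]\big|\le C\eta\,\mathrm{TV}(f)/v.
\end{equation}
Indeed, for monotone $f$ one integrates over the upper level sets, which are half-lines, and the general case follows from the Jordan decomposition.

From now on we require $\eta\le\eps/(40C)$. We claim that, whatever the value of $v$,
\begin{equation}\label{eq:conc}
\Prob[|U|\le\eps]\ \ge\ \kappa\,\Prob[|U|\le2N],\qquad\text{where }\kappa=\frac{\eps}{40N}.
\end{equation}
If $v\le\eps/2$, the left side is at least $3/4$ by Chebyshev's inequality. If $v>\eps/2$, the density of $\Gamma$ on $[-\eps,\eps]$ is at least $\ee^{-2}/(\sqrt{2\pi}\,v)\ge1/(20v)$. For the indicator of an interval, the error in \eqref{eq:BE} is at most $\eps/(20v)$. Thus
\[
\Prob[|U|\le\eps]\ge\frac{\eps}{20v},\qquad
\Prob[|U|\le2N]\le\frac{4N}{\sqrt{2\pi}\,v}+\frac{\eps}{20v}\le\frac{2N}{v},
\]
which proves \eqref{eq:conc}. Fix $A>0$ such that $\delta\kappa\ee^{A\eps}\ge1$. Note that $A$ depends only on $X$ and $X'$.

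\paragraph{Tilting.}
Let $Z$ be as in the theorem, with $\eta$ and $V$ to be chosen below. Let $\Prob_a$ be the probability measure with density $\ee^{aZ}/\E[\ee^{aZ}]$, and $\E_a$ its expectation. Under $\Prob_a$ the $Z_j$ are still independent and have the same ranges. The mean $m(a)=\E_a[Z]$ is continuous and increasing in $a$, with limits $\min[Z]$ and $\max[Z]$. Under $\Prob_a$, the estimates \eqref{eq:BE} and \eqref{eq:conc} apply to $U=m(a)-Z$. Since
\[
\E[\psi(z-Z)]=\ee^{-az}\,\E[\ee^{aZ}]\ \E_a[f_a(z-Z)],
\]
it suffices, for each $z$, to find one $a$ with $\E_a[f_a(z-Z)]\ge0$. There are three cases.

\medskip
\noindent\emph{Case 1: $z-b\ge m(A)$.} If $z-b\ge\max[Z]$, then $z-Z\ge b$, and $\psi(z-Z)\ge0$ by \eqref{eq:ends}. Otherwise choose $a\ge A$ with $m(a)=z-b$, so that $z-Z=b+U$. By \eqref{eq:ends},
\[
f_a(b+u)\ \ge\ \delta\,\ee^{a(N-3\eps)}\,\mathbf 1_{\{|u|\le\eps\}}-\ee^{a(N-4\eps)}\,\mathbf 1_{\{|u|\le2N\}}
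\]
for all $u\in\R$. Hence \eqref{eq:conc} gives
\[
\E_a[f_a(z-Z)]\ \ge\ \ee^{a(N-4\eps)}\big(\delta\kappa\ee^{a\eps}-1\big)\,\Prob_a[|U|\le2N]\ \ge\ 0.
\]

\noindent\emph{Case 2: $z+b\le m(-A)$.} If $z+b\le\min[Z]$, then again $\psi(z-Z)\ge0$. Otherwise choose $a\le-A$ with $m(a)=z+b$, so that $z-Z=-b+U$. The two displays of Case 1 hold with $f_a(-b+u)$ in place of $f_a(b+u)$, and with $|a|$ in place of $a$ in the exponents.

\medskip
\noindent\emph{Case 3: $m(-A)-b<z<m(A)+b$.} Choose $a\in[-A,A]$ such that $y=z-m(a)$ lies in $[-N,N]$. Then $z-Z=y+U$. Let $v^2$ be the variance of $Z$ under $\Prob_a$. The tilted law of $Z_j$ has density at least $\ee^{-A\eta}$ with respect to its original law. Since a variance is the least mean squared distance to a constant, it follows that $v^2\ge\ee^{-A\eta}V$. We have $|f_a|\le\ee^{AN}$ and $\mathrm{TV}(f_a)\le3\ee^{AN}$. So by \eqref{eq:BE},
\begin{align*}
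\sqrt{2\pi}\,v\ \E_a[f_a(y+U)]
&\ge\int_{-N}^Nf_a(x)\,\ee^{-(x-y)^2/(2v^2)}\dd x-8C\ee^{AN}\eta\\
&\ge\min_{|a'|\le A}J(a')-\frac{4N^3\ee^{AN}}{\ee^{-A\eta}V}-8C\ee^{AN}\eta,
\end{align*}
where the second step uses $0\le1-\ee^{-(x-y)^2/(2v^2)}\le2N^2/v^2$. The last line is positive if $\eta$ is small and $V$ is large, and this choice depends only on $X$ and $X'$. \qed

\subsection{Calibrated Measures}

Fix a test. Let $\G=\{K_Z-K_{Z'}:Z,Z'\in\Z\}$ be the additive subgroup of $\C(\Rb)$ generated by the functions $K_{tY}$ of the test gambles, and let $\HH$ be their closed linear span.

\begin{lemma}\label{lem:linear}
$\G$ is dense in $\HH$.
\end{lemma}

\begin{proof}
For $Y\in\Y$ let $\ell(u)=\E[Y\ee^{uY}]/\E[\ee^{uY}]$. This extends continuously to $\Rb$, with $\ell(-\infty)=\min[Y]$ and $\ell(\infty)=\max[Y]$. For $s>0$ put $\ell_s(a)=\ell(as)$. The map $(a,s)\mapsto\ell(as)$ is continuous on $\Rb\times(0,\infty)$ and $\Rb$ is compact, so $s\mapsto\ell_s$ is a bounded continuous curve in $\C(\Rb)$. Moreover
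\[
K_{tY}=\int_0^t\ell_s\dd s .
\]
Therefore, for $0<s<\tau$ and any $\lambda\in\R$,
\[
\lambda\ell_s=\lim_{n\to\infty}n\big(K_{(s+\lambda/n)Y}-K_{sY}\big)
\]
belongs to the closure of $\G$. That closure is a closed group, so it contains the closed linear span of all these functions $\ell_s$, as $Y$ ranges over $\Y$. By the integral formula this span contains $K_{tY}$ for every test gamble, and hence contains $\HH$.
\end{proof}

We state the next lemma in a form that also covers the applications.

\begin{lemma}\label{lem:calib}
Let $I$ be $\Rb$ or $[-\infty,0]$. Let $\Phi$ be a statistic that is additive along the test, and suppose that $K_X>K_{X'}$ on $I$ implies $\Phi(X)\ge\Phi(X')$. Let $W\in L^\infty$ satisfy $\Phi(W+c)=\Phi(W)+c$ for all $c\in\R$. Then for every $X\in L^\infty$ there is a calibrated probability measure $\mu$ on $I$ with
\[
\Phi(X)-\Phi(W)=\Phi_\mu(X)-\Phi_\mu(W).
\]
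In particular, taking $W=0$, there is a calibrated $\mu$ on $I$ with $\Phi(X)=\Phi_\mu(X)$.
\end{lemma}

\begin{proof}
All functions in this proof are restricted to $I$. Let $g=K_Z-K_{Z'}+c$, with $Z,Z'\in\Z$ and $c\in\R$. If $K_X-K_W\le g$, then $K_{X+Z'}<K_{W+c+\delta+Z}$ for each $\delta>0$, and so $\Phi(X)+\Phi(Z')\le\Phi(W)+c+\delta+\Phi(Z)$. Hence
\begin{equation}\label{eq:sandwich}
K_X-K_W\le g\quad\Longrightarrow\quad\Phi(X)-\Phi(W)\le\Phi(Z)-\Phi(Z')+c.
\end{equation}
The same argument gives this implication with both inequalities reversed.

Set $\phi(g)=\Phi(Z)-\Phi(Z')+c$. The case $X=W=0$ of the two implications shows that this number is nonnegative if $g\ge0$, and zero if $g=0$. As $\Phi$ is additive on $\Z$, it follows that $\phi$ is a well-defined, additive and monotone function on the group $\G+\R$. Since $\phi(c)=c$, it is $1$-Lipschitz. It therefore extends continuously to the closure $\mathcal V$ of $\G+\R$ in $\C(I)$, which is a linear subspace by Lemma~\ref{lem:linear}. The extension is additive and continuous, hence linear. Each $h\in\mathcal V$ can be approximated uniformly, both from above and from below, by elements of $\G+\R$. So $\phi$ is monotone on $\mathcal V$, and \eqref{eq:sandwich} and its reverse hold for all $g\in\mathcal V$, with $\phi(g)$ on the right.

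Define a finite sublinear functional on $\C(I)$ by
\[
\bar\phi(f)=\inf\{\phi(h):h\in\mathcal V,\ h\ge f\}.
\]
For $f=K_X-K_W$ we have shown that $-\bar\phi(-f)\le\Phi(X)-\Phi(W)\le\bar\phi(f)$. By the Hahn--Banach theorem there is a linear functional $\Lambda\le\bar\phi$ on $\C(I)$ with $\Lambda(f)=\Phi(X)-\Phi(W)$. On the subspace $\mathcal V$ we have $\Lambda\le\phi$, and therefore $\Lambda=\phi$. Also $\Lambda$ is positive, because $\bar\phi\le0$ on nonpositive functions. By the Riesz representation theorem, $\Lambda$ is integration against a probability measure $\mu$ on $I$. This measure is calibrated, since $\Lambda(K_{tY})=\phi(K_{tY})=\Phi(tY)$.
\end{proof}

\subsection{Uniqueness of the Calibrated Measure}

Say that a finite signed measure $\sigma$ on $\Rb$ \emph{annihilates the test} if $\int K_{tY}\dd\sigma=0$ for every test gamble $tY$. The difference of two calibrated measures has this property. We first remove the bound on the stakes. This is the only place where we use the assumption that the gambles take finitely many values when $\tau<\infty$.

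\begin{lemma}\label{lem:stakes}
If $\sigma$ annihilates the test, then $F(t)=\int K_Y(ta)\dd\sigma(a)$ vanishes for all $Y\in\Y$ and all $t>0$.
\end{lemma}

\begin{proof}
Since $K_{tY}(a)=tK_Y(ta)$, the function $F$ vanishes on $(0,\tau)$. Suppose that $\tau<\infty$, so that $p=\Prob[Y=\max[Y]]>0$. Consider the entire function $R(z)=\E[\ee^{z(Y-\max[Y])}]$. It satisfies $|R|\le1$ on the right half-plane and $R\ge p$ on $[0,\infty)$. As $\operatorname{Re}z\to\infty$ it tends to $p$, uniformly in $\operatorname{Im}z$. Hence $\operatorname{Re}R\ge p/2$ on a sufficiently thin sector $S=\{z\neq0:|\arg z|<\alpha\}$.

The principal logarithm of $R$ is thus analytic and bounded on $S$, and it is $O(|z|)$ near $0$. So $\max[Y]+z^{-1}\log R(z)$ is a bounded analytic extension of $K_Y$ from $(0,\infty)$ to $S$. Applying this to $-Y$, and shrinking $S$ if necessary, gives a bounded analytic extension of $K_Y$ from $(-\infty,0)$ to $-S$. The points $a=0,\pm\infty$ contribute a constant to $F$. By dominated convergence and Morera's theorem, $F$ extends analytically to $S$. It vanishes on an interval, and therefore everywhere.
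\end{proof}

For $Y\in L^\infty$ define the Mellin transforms
\[
M_Y^\pm(z)=\int_0^\infty u^{-z}K_Y'(\pm u)\dd u,\qquad 0\le\operatorname{Re}z<1 .
\]
The derivative $K_Y'$ is nonnegative, integrable, and bounded near $0$. So $M^\pm_Y$ is continuous on this strip and analytic in its interior, with
\begin{equation}\label{eq:zero}
M_Y^+(0)=\max[Y]-\E[Y],\qquad M_Y^-(0)=\E[Y]-\min[Y].
\end{equation}
We will use the following fact.
\begin{enumerate}
\item[($*$)] A function that is continuous on this strip, analytic in its interior and not identically zero is nonzero on a dense subset of the imaginary axis.
\end{enumerate}
Indeed, if it vanished on a segment of the axis, Schwarz reflection would extend it analytically across that segment, and it would vanish identically.

For a finite signed measure $\sigma$ and $\theta\in\R$, let
\[
\hat\sigma_+(\theta)=\int_{(0,\infty)}a^{i\theta}\dd\sigma(a),\qquad
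\hat\sigma_-(\theta)=\int_{(-\infty,0)}|a|^{i\theta}\dd\sigma(a).
\]
These are the Fourier transforms, in the variable $\log|a|$, of the restrictions of $\sigma$ to the two open half-lines. They are continuous and determine these restrictions.

\begin{lemma}\label{lem:ident}
Suppose that $\sigma$ annihilates the test. Then
\begin{equation}\label{eq:mellin}
M_Y^+(i\theta)\,\hat\sigma_+(\theta)=M_Y^-(i\theta)\,\hat\sigma_-(\theta)\qquad\text{for all }Y\in\Y,\ \theta\in\R .
\end{equation}
Moreover, $\sigma$ is concentrated on $\{-\infty,0,\infty\}$ in each of the following cases:
\begin{enumerate}
\item[(a)] there are non-constant $Y,Y'\in\Y$ with $\rho(Y)\neq\rho(Y')$;
\item[(b)] there is an asymmetric $Y\in\Y$ such that $Y'=-Y$ is also in $\Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For finite $a$ we have
\[
K_Y(ta)=\E[Y]+\int_0^taK_Y'(sa)\dd s,\qquad
\int_0^\infty|a|K_Y'(sa)\dd s\le\max[Y]-\min[Y].
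\]
By Fubini's theorem, the function $F$ of Lemma~\ref{lem:stakes} is a constant plus $\int_0^tq(s)\dd s$, where $q(s)=\int_\R aK_Y'(sa)\dd\sigma(a)$ is integrable on $(0,\infty)$. Since $F=0$, we have $q=0$ almost everywhere. Using Fubini's theorem again, and substituting $u=s|a|$,
\[
0=\int_0^\infty s^{-i\theta}q(s)\dd s=M_Y^+(i\theta)\hat\sigma_+(\theta)-M_Y^-(i\theta)\hat\sigma_-(\theta).
\]
This is \eqref{eq:mellin}.

Let $\Delta=M_Y^+M_{Y'}^--M_Y^-M_{Y'}^+$. We claim that in both cases $\Delta$ is not identically zero. In case (a), \eqref{eq:zero} gives
\[
\Delta(0)=(\max[Y]-\min[Y])\,(\max[Y']-\min[Y'])\,\big(\rho(Y')-\rho(Y)\big)\neq0 .
\]
In case (b) we have $K_{-Y}'(u)=K_Y'(-u)$, and so $\Delta=(M_Y^+-M_Y^-)(M_Y^++M_Y^-)$. The second factor is nonzero near $0$. If $\Delta$ vanished identically, then $M_Y^+=M_Y^-$ on the whole strip, and $K_Y'$ would be even by uniqueness of Fourier transforms. Then $K_Y-\E[Y]$ would be odd, that is, $K_{Y-\E[Y]}=K_{\E[Y]-Y}$. This contradicts the asymmetry of $Y$.

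By ($*$), $\Delta(i\theta)\neq0$ for a dense set of $\theta$. For such $\theta$, the equations \eqref{eq:mellin} for $Y$ and $Y'$ force $\hat\sigma_+(\theta)=\hat\sigma_-(\theta)=0$. By continuity this holds for all $\theta$, so $\sigma$ vanishes on both open half-lines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Example \eqref{eq:counter} shows that (ii) implies (i). Assume (i), and let $\Phi$ be a monotone statistic that is additive along the test. By Lemmas~\ref{lem:mono} and~\ref{lem:calib}, for each $X$ there is a calibrated $\mu$ with $\Phi(X)=\Phi_\mu(X)$. It remains to show that there is only one calibrated measure, which will also prove the last assertion of the theorem.

Let $\sigma$ be the difference of two calibrated measures. By Lemma~\ref{lem:ident}(a) it is concentrated on $\{-\infty,0,\infty\}$. The vector of its three masses is orthogonal to $(1,1,1)$, because both measures are probabilities. It is also orthogonal to $(\min[Y],\E[Y],\max[Y])$ and to the corresponding vector for $Y'$. These three vectors span the same space as
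\[
(1,1,1),\qquad(0,\rho(Y),1),\qquad(0,\rho(Y'),1),
\]
which is $\R^3$. Hence $\sigma=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}

Assume (i). By Lemma~\ref{lem:ident}(b), every signed measure that annihilates $\HH$ is concentrated on $\{-\infty,0,\infty\}$. By the Hahn--Banach and Riesz theorems, $\HH$ therefore contains every continuous function that vanishes at these three points.

Let $\Phi$ be a continuous monotone statistic that is additive along the test. Fix a calibrated measure $\nu$, which exists by Lemmas~\ref{lem:mono} and~\ref{lem:calib}. Suppose that $X$ and $W$ have the same minimum, mean and maximum, so that $K_X-K_W\in\HH$. Given $\delta>0$, Lemma~\ref{lem:linear} provides $Z,Z'\in\Z$ with
\[
\|K_X-K_W-(K_Z-K_{Z'})\|<\delta .
\]
Comparing $X+Z'$ with $W\pm\delta+Z$ by Lemma~\ref{lem:mono} gives
\[
\Phi(W-\delta)\le\Phi(X)-\big(\Phi(Z)-\Phi(Z')\big)\le\Phi(W+\delta).
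\]
Here $\Phi(Z)-\Phi(Z')=\int(K_Z-K_{Z'})\dd\nu$, which is within $\delta$ of $\int(K_X-K_W)\dd\nu$. The last integrand vanishes at $\pm\infty$. Letting $\delta\to0$ and using continuity, we obtain
\[
\Phi(X)-\Phi(W)=\int_\R(K_X-K_W)\dd\nu .
\]
Given $X$, apply this to $W_n$, whose law is that of $X$ with weight $1/n$ and the point mass at $\E[X]$ with weight $1-1/n$. As $n\to\infty$ we have $\Phi(W_n)\to\E[X]$, and $K_a(W_n)\to\E[X]$ boundedly for finite $a$. Hence
\[
\Phi(X)=\E[X]+\int_\R\big(K_a(X)-\E[X]\big)\dd\nu(a).
\]
So $\Phi=\Phi_\mu$, where $\mu$ is obtained from $\nu$ by moving any mass at $\pm\infty$ to $0$.

Conversely, suppose that every $Y\in\Y$ is symmetric. Then $D=\frac12(K_1+K_{-1})-K_0$ is additive and vanishes on all test gambles. It is not identically zero, since $D(B_p)/p\to\sinh(1)-1$ as $p\to0$. The function $(x,y)\mapsto y+\tanh(x-y)$ is non-decreasing in both arguments, so $K_0+\tanh(D)$ is a continuous monotone statistic that is additive along the test. It is not additive, because $\tanh(D)$ is bounded and not identically zero. \qed

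\section{Proof of Proposition~\ref{prop:time}}

The reduction to statistics follows the proof of MPST's theorem on time lotteries. By (b) and (c), for each $(x,T)$ there is a unique sure time $\Psi_x(T)$ with $(x,T)\sim(x,\Psi_x(T))$. The map $\Psi_x$ depends only on distributions, is monotone, and fixes constants. If $D$ is a sure delay or one of the random delays in the statement, then
\[
(x,T+D)\sim(x,\Psi_x(T)+D)\sim(x,\Psi_x(T)+\Psi_x(D)),
\]
by stationarity first for $D$ and then for the sure delay $\Psi_x(T)$. So $\Psi_x(T+D)=\Psi_x(T)+\Psi_x(D)$. In particular, the formula $\Psi_x(X)=\Psi_x(X+c)-c$, for large $c$, extends $\Psi_x$ to a monotone statistic on $L^\infty$. This statistic is additive along the test $(\{B_p,B_q\},\tau)$. By Theorem~\ref{thm:main}, $\Psi_x=\Phi_{\mu_x}$ for some $\mu_x$.

We now use Theorem 2 of \citet{fr}, in the form applied by MPST: a complete and transitive preference over sure pairs $(x,t)$ that is continuous, strictly increasing in $x$, strictly decreasing in $t$ and stationary is represented by $u(x)\ee^{-rt}$, with $r$ and $u$ as in the proposition. Hence $\succeq$ is represented by $u(x)\ee^{-r\Psi_x(T)}$.

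Given $x$ and $y$, choose sure times with $(x,t)\sim(y,s)$. For each test gamble $D$ we have $(x,t+D)\sim(y,s+D)$, and the representation then gives $\Psi_x(D)=\Psi_y(D)$. By the last assertion of Theorem~\ref{thm:main}, $\mu_x=\mu_y$. \qed

\section{Proofs for Section~\ref{sec:gambles}}

\subsection{Proof of Theorem~\ref{thm:ordinal}}

Assume (i). Then $\rho$ takes at least two values on $\Y$, since if it took only the value $r$, all the vectors in (i) would lie in the span of $(1,1,1)$ and $(0,r,1)$. By Lemma~\ref{lem:ident}(a), a measure that annihilates the test is concentrated on $\{-\infty,0,\infty\}$, and by (i) it is then zero. So $\HH=\C(\Rb)$, and $\G$ is dense in $\C(\Rb)$ by Lemma~\ref{lem:linear}.

Let $\succeq$ be regular and invariant to the test, with certainty equivalent $\Phi$. We claim that for all $W\in L^\infty$ and $\delta>0$,
\begin{equation}\label{eq:almost}
X\succeq X'\quad\Longrightarrow\quad X+W+\delta\succeq X'+W .
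\end{equation}
Choose $Z,Z'\in\Z$ with $K_W<K_Z-K_{Z'}<K_W+\delta$. Then
\[
X+W+\delta+Z'\ \succeq\ X+Z\ \succeq\ X'+Z\ \succeq\ X'+W+Z',
\]
where the outer comparisons come from Lemma~\ref{lem:mono} and the middle one from invariance. Canceling $Z'$ proves \eqref{eq:almost}.

Now let $x=\Phi(X)$ and $w=\Phi(W)$, so that $X\sim x$ and $W\sim w$. Four applications of \eqref{eq:almost} give
\[
x+w+2\delta\ \succeq\ x+W+\delta\ \succeq\ X+W\ \succeq\ x+W-\delta\ \succeq\ x+w-2\delta .
\]
As $\delta$ is arbitrary, $\Phi$ is additive, and Theorem~\ref{thm:main} gives (ii).

Suppose now that (i) fails. Write $k(X)=(\min[X],\E[X],\max[X])$. Choose a nonzero $\alpha\in\R^3$, with all $|\alpha_j|<1$, that is orthogonal to $k(Y)$ for every $Y\in\Y$. Choose $\beta\in[1,\infty)^3$ that is not proportional to $\alpha$, and consider the preference represented by
\[
U(X)=\beta\cdot k(X)+\tanh\big(\alpha\cdot k(X)\big).
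\]
This is increasing in each coordinate of $k(X)$, and $c\mapsto U(c)$ is an increasing bijection of $\R$. So the preference is regular. It is invariant to the test, because $U(X+tY)=U(X)+\beta\cdot k(tY)$.

If its certainty equivalent $\Phi$ were additive, the sum of $n$ copies of $X$ would be indifferent to $nc$, where $c=\Phi(X)$. Dividing the resulting equality of utilities by $n$ and letting $n\to\infty$ gives $\beta\cdot k(X)=\beta\cdot k(c)$. The case $n=1$ then gives $\alpha\cdot k(X)=\alpha\cdot k(c)$. Thus
\[
\alpha\cdot k(X)=\frac{\sum_j\alpha_j}{\sum_j\beta_j}\ \beta\cdot k(X)\qquad\text{for all }X.
\]
The vectors $k(X)$ span $\R^3$, so $\alpha$ is proportional to $\beta$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:sosd}}

For finite $a\le0$, the statistic $K_a$ is the certainty equivalent of an increasing concave utility function, and $K_{-\infty}$ is the limit of these. This gives the ``if'' direction.

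Conversely, let $\Phi$ be monotone with respect to $\ge_2$, and hence with respect to $\ge_1$, and let it be additive along the test. Suppose that $K_X>K_{X'}$ on $[-\infty,0]$. By continuity and compactness there are $\delta\in(0,1)$ and $a_0>0$ with $K_X>K_{X'}+\delta$ on $[-\infty,a_0]$. The gamble $W_n=nB_{\delta/n}-\delta$ has mean zero and satisfies $K_{W_n}\ge-\delta$. For $a\ge a_0$,
\[
K_a(W_n)\ge K_{a_0}(W_n)\ge n-\delta+\frac1{a_0}\log\frac\delta n,
\]
which tends to infinity with $n$. Hence $K_{X+W_n}>K_{X'}$ on all of $\Rb$ for large $n$. By Jensen's inequality $X\ge_2X+W_n$, and so Lemma~\ref{lem:mono} gives $\Phi(X)\ge\Phi(X+W_n)\ge\Phi(X')$.

Lemma~\ref{lem:calib} thus applies with $I=[-\infty,0]$, and it suffices to show that there is only one calibrated measure on $I$. Let $\sigma$ be the difference of two such measures, and let $Y\in\Y$ be non-constant. Since $\hat\sigma_+=0$, equation \eqref{eq:mellin} reads $M_Y^-(i\theta)\hat\sigma_-(\theta)=0$. As $M_Y^-(0)>0$, fact ($*$) gives $\hat\sigma_-=0$. So $\sigma$ has some mass $\lambda$ at $0$, mass $-\lambda$ at $-\infty$, and no other mass. Calibration gives $\lambda(\E[Y]-\min[Y])=0$, and therefore $\sigma=0$. \qed

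\subsection{Proof of Proposition~\ref{prop:general}}

A statistic of the form \eqref{eq:supinf} is monotone. It satisfies $\Phi(X+tY)=\Phi(X)+w$, where $w$ is the common value of $\Phi_\mu(tY)$ over $\mu\in\M$, and taking $X=0$ shows that $w=\Phi(tY)$. So it is additive along the test.

Conversely, let $\Phi$ be monotone and additive along the test, and let $\M$ be the set of calibrated measures. For $W\in L^\infty$ put $c_W(\mu)=\Phi(W)-\Phi_\mu(W)$. Since $\Phi$ commutes with constants, Lemmas~\ref{lem:mono} and~\ref{lem:calib} show that for all $X$ and $W$ there is $\mu\in\M$ with $\Phi_\mu(X)+c_W(\mu)=\Phi(X)$. Hence $\M$ is nonempty and
\[
\inf_{\mu\in\M}\big\{\Phi_\mu(X)+c_W(\mu)\big\}\le\Phi(X).
\]
For $W=X$ every term in the infimum equals $\Phi(X)$. Taking the supremum over $W$ gives \eqref{eq:supinf}. \qed

\end{document}
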